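# Tight Integrality Gaps for Semidefinite Relaxations of Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

We determine how well semidefinite programs can approximate the matching polytope, in the worst case over all hypergraphs with $n$ vertices. For $1\le \ell\le n/2$, level $\ell$ of the Lasserre hierarchy has worst-case integrality gap
$$\Theta\Big(\sqrt{n\big/\big(\ell\min\{\ell,\log (n/\ell)\}\big)}\Big),$$
and a local search algorithm attains this ratio. Using a rank bound of Pelleriti and Pokutta, we show that no linear or semidefinite extended formulation of the same size is better by more than a constant factor. For partitioned hypergraphs with large fixed part size $d$, a gap of $\sqrt d/1000$ can require exponential size. Furthermore, there is no polynomial time $o(\sqrt n)$-approximation algorithm, unless Max-$k$-SAT can be solved in randomized subexponential time for every fixed $k$.

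## 1 Introduction

A maximum weight matching in a hypergraph with $n$ vertices, or equivalently an optimal set packing, can be approximated within $O(\sqrt n)$, and a factor $n^{1/2-\varepsilon}$ is hard to achieve [10, 11]. Beckenbach and Borndörfer [1] showed that the standard LP-relaxation has integrality gap at most $2\sqrt d$ on partitioned hypergraphs with parts of size at most $d$. These results fix the exponent. They leave open whether a stronger relaxation or algorithm can gain more than a constant factor, and what such a gain would cost.

We settle this question for relaxations. For integers $1\le\ell\le n/2$ let
$$\rho(n,\ell):=\sqrt{\frac{n}{\ell\,\min\{\ell,\log(n/\ell)\}}}.$$
Level $\ell$ of the Lasserre hierarchy has gap $O(\rho(n,\ell))$, and local search with exchanges of size $\ell$ achieves the same ratio (Theorem 3). Conversely, there are hypergraphs on which every extended formulation of that size has gap $\Omega(\rho(n,\ell))$ (Theorem 9). So the best possible gap falls like $\sqrt n/\ell$ until $\ell$ is about $\log n$, and more slowly afterwards. In particular, polynomial size cannot give $o(\sqrt n)$. For partitioned hypergraphs with fixed $d$, the bound of [1] is optimal up to an absolute constant among all formulations of subexponential size (Theorem 10). These lower bounds use the rank theorem of [21] and need no complexity assumption.

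For arbitrary polynomial time algorithms our results are conditional. We exclude the ratio $o(\sqrt n)$ if Max-$k$-SAT needs exponential randomized time for some $k$ (Theorem 12). We exclude the ratio $\sqrt n/(\log n)^{\varepsilon}$ if 3-SAT with $N$ clauses needs randomized time $2^{N^{1-o(1)}}$ (Theorem 13).

## 2 Definitions

Throughout, $H=(V,E)$ has $n$ vertices and $m$ nonempty hyperedges. We write $\delta(v)$ for the set of hyperedges containing $v$, and $\nu(F)$ for the maximum size of a matching in $F\subseteq E$. The *matching polytope* $\mathrm P_M(H)$ is the convex hull of the incidence vectors of matchings. Logarithms are binary.

**Definition.** A *formulation* of *size* $R$ for $H$ is a set
$$Q=\{x\in\mathbb R^E : \mathcal L(x,y)\succeq 0\text{ for some }y\}\supseteq \mathrm P_M(H),$$
where $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices. Its *integrality gap* is the least $\alpha$ such that for every $w\ge 0$ there is a matching $M$ with $w^tx\le\alpha\, w(M)$ for all $x\in Q$.

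A formulation may depend on $H$ in any way, but not on $w$. Diagonal matrices give the linear extended formulations with $R$ inequalities.

**Definition.** The *Lasserre relaxation* $\mathrm P^\ell_M(H)$ consists of all $x\in\mathbb R^E$ for which there are numbers $y_I$, for $I\subseteq E$ with $|I|\le 2\ell$, such that

- $y_\emptyset=1$ and $y_{\{e\}}=x_e$,
- $y_I=0$ if $I$ is not a matching,
- the matrix $(y_{I\cup J})_{|I|,|J|\le\ell}$ is positive semidefinite.

This is a formulation of size $\binom m{\le\ell}:=\sum_{i\le \ell}\binom mi$.

**Definition** ([1]). A hypergraph is *partitioned* with *part size at most* $d$ if its vertex set consists of two sides of equal size, each side is divided into parts of at most $d$ vertices, and every hyperedge takes equally many vertices from one part on each side and no others.

With $z=n/\ell\geq 2$ we have $\rho^2\ge z/\log z$ and $\log z\le2\sqrt z$. Hence
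$$\rho(n,\ell)\ge1\qquad\text{and}\qquad n/\ell\le 4\rho(n,\ell)^4.\tag{1}$$

## 3 Integrality Gap

Combining the greedy algorithm with an enumeration of all matchings of size at most $\ell$ gives the ratio $O(\sqrt{n/\ell})$, see Mu'alem and Nisan [19]. We gain a further factor $\sqrt{\min\{\ell,\log(n/\ell)\}}$ in essentially the same time. We use the local search of Hurkens and Schrijver [13] and compare a local optimum with a fractional solution, as Chan and Lau [4] do for hyperedges of bounded size.

The first lemma is a known property of the hierarchy, see [16].

**Lemma 1.** *Let $x\in\mathrm P_M^\ell(H)$ and $\nu(F)\le\ell$. Then the restriction of $x$ to $F$ is a convex combination of incidence vectors of matchings. In particular, $x\ge0$ and $x(\delta(v))\le1$ for all $v$.*

*Proof.* Let $I,I',J$ range over the matchings in $F$. The matrix $Z$ with $Z_{IJ}=1$ if $I\subseteq J$, and $0$ otherwise, is invertible. So there are numbers $p_J$ with $y_I=\sum_{J\supseteq I}p_J$. Then $y_{I\cup I'}=\sum_{J\supseteq I\cup I'}p_J$, as both sides vanish if $I\cup I'$ is not a matching. Thus $Z\,\mathrm{diag}(p)Z^t\succeq0$, which gives $p\ge0$. Finally, $\sum_Jp_J=1$ and $x_e=\sum_{J\ni e}p_J$. □

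Call a matching $M\subseteq F$ *$\ell$-optimal in $F$* if every matching $J\subseteq F$ with $|J|\le\ell+1$ meets at least $|J|$ hyperedges of $M$. A violating $J$ can be exchanged for the hyperedges it meets. So at most $n$ exchanges lead to an $\ell$-optimal matching.

For $r=0,\dots,n$ we compute an $\ell$-optimal matching in $\{e\in F:|e|\le r\}$, and denote the largest of them by $M(F)$. The case $r=n$ shows that $\nu(F)>\ell$ implies $|M(F)|>\ell$. We abbreviate $\rho=\rho(n,\ell)$.

**Lemma 2.** *Let $x\in \mathrm P^\ell_M(H)$, and let $u\ge\max\{\ell,|M(F)|\}$ be real. Then $x(F)\le 8\ell\rho\,(u/\ell)^{3/4}$.*

*Proof.* Set $\sigma=u/\ell$, $\lambda=\min\{\ell,\log(n/\ell)\}$, and
$$j=\Big\lfloor\frac{\lambda}{4\log(2\sigma)}\Big\rfloor\le\frac \ell4,\qquad r=\sqrt{\frac{n(j+1)}u}.$$
Let $M$ be the matching computed for $F'=\{e\in F:|e|\le r\}$, and let $N(e)$ be the set of hyperedges of $M$ meeting $e$. We split $F$ into three classes.

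*1. Hyperedges with $|e|>r$.* As $\sum_e|e|x_e\le n$, their $x$-value is at most $n/r$.

*2. Hyperedges of $F'$ with $|N(e)|>j$.* The matching $M$ covers at most $ur$ vertices, so $\sum_e|N(e)|x_e\le ur$. The $x$-value of this class is at most $ur/(j+1)$.

*3. Hyperedges of $F'$ with $|N(e)|\le j$.* Choose a uniformly random $S\subseteq M$ of size $\min\{\ell,|M|\}$, and let $F_S=\{e\in F':N(e)\subseteq S\}$. By $\ell$-optimality $\nu(F_S)\le\ell$, so $x(F_S)\le\ell$ by Lemma 1. Each hyperedge of this class lies in $F_S$ with probability at least $((\ell-j)/u)^j\ge(2\sigma)^{-j}$. Hence the class has $x$-value at most
$$\ell(2\sigma)^j\le\ell(n/\ell)^{1/4}\le\sqrt2\,\ell\rho,$$
where we used (1).

Since $\log(2\sigma)\le2\sqrt\sigma$, we have $j+1\ge\lambda/(8\sqrt\sigma)$. So the first two classes contribute at most $2\sqrt{nu/(j+1)}\le4\sqrt2\,\ell\rho\,\sigma^{3/4}$. The claim follows from $5\sqrt2<8$. □

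**Theorem 3.** *Let $1\le\ell\le n/2$ and $w\geq0$. With $m^{\ell+O(1)}n^{O(1)}$ arithmetic operations one can find a matching $M$ such that*
$$w^tx\le33\,\rho(n,\ell)\,w(M)\qquad\text{for all }x\in \mathrm P^\ell_M(H).$$

*Proof.* Let $E_\tau=\{e:w_e\ge\tau\}$. We return the heaviest among the matchings $M(E_\tau)$ and all matchings of size at most $\ell$. Let $w^*$ be its weight. We may assume $w^*>0$, and set $\tau_0=w^*/\ell$.

For all $\tau>0$ we have $|M(E_\tau)|\le w^*/\tau$. In particular $\nu(E_{\tau_0})\le\ell$, so by Lemma 1 the hyperedges in $E_{\tau_0}$ contribute at most $w^*$ to $w^tx$. By Lemma 2, the others contribute at most
$$\int_0^{\tau_0}x(E_\tau)\,d\tau\le8\ell\rho\int_0^{\tau_0}(\tau_0/\tau)^{3/4}\,d\tau=32\rho\,w^*.\qquad\square$$

## 4 Hypergraphs with Few Vertices

For the lower bounds we represent partial assignments by hyperedges that intersect when the assignments conflict, following Feige et al. [7]. The difficulty is the number of vertices. A matching of size $\mu$ must fit into $O(\mu^2)$ vertices, and we cannot afford a logarithmic loss.

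Set systems of the following kind were used by Hazan, Safra, and Schwartz [12]. Lee, Svensson, and Thiery [17] removed a logarithmic loss for $b$ labels by using an affine plane. Hajiaghayi and Mittal [9] allow any fixed power of $b$ many labels. They take affine maps as labels and separate them by linear maps into $\mathbb F_q^2$. We adopt their scheme and extend it to multilinear polynomials, because Theorem 12 needs superpolynomially many labels.

**Lemma 4.** *Fix $C\geq 1$, let $b$ be sufficiently large, and let $\log|\Sigma|\le(\log b)^C$. There are a set $X$ with $|X|\le96b^2$ and subsets $S(i,f)\subseteq X$ of equal size, for $i\in[b]$ and $f\in\Sigma$, such that for $i\ne j$*
$$S(i,f)\cap S(j,f')=\emptyset\iff f=f'.$$
*Moreover, $S(i,f)\neq S(i,f')$ for $f\ne f'$, and each set can be computed in time $b^{O(1)}$.*

*Proof.* Let $q$ be the least power of two with $q^2\ge b$, and let $r=\lceil C\log\log b\rceil$. For large $b$ we have $\log q\ge r\lceil\log r\rceil$. So we can write $\mathbb F_q=A_1\oplus\dots\oplus A_r$ with $\mathbb F_2$-subspaces of size at least $r$. Identify $[b]$ with a subset of $\mathbb F_q^2$. Identify $\Sigma$ with a subset of the $q^{2^r}$ multilinear polynomials in $\mathbb F_q[X_1,\dots,X_r]$.

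Let $z\in\prod_i(A_i\cup\{*\})$ and $J=\{i:z_i=*\}$. For a multilinear $f$, let $f_z$ arise by substituting $X_i=z_i$ for all $i\notin J$. Let $\alpha$ be the coefficient of $\prod_{i\in J}X_i$ in $f_z$, and let $\beta$ be the sum of its coefficients of degree $|J|-1$. Define the linear map
$$\Psi_z(f)=\Big(\alpha,\ \alpha\sum_{i\notin J}z_i-\beta\Big).$$

We claim that for every $f\ne0$ and $\mu\in\mathbb F_q$, some $\Psi_z(f)$ is a nonzero multiple of $(1,\mu)$. Write $\mu=\sum_i\mu_i$ with $\mu_i\in A_i$, and expand
$$f=\sum_{J\subseteq[r]}c_J\prod_{i\in J}(X_i-\mu_i).$$
Take an inclusionwise minimal $J$ with $c_J\ne0$. Set $z_i=*$ on $J$ and $z_i=\mu_i$ elsewhere. Then $f_z=c_J\prod_{i\in J}(X_i-\mu_i)$, so $\alpha=c_J$ and $\beta=-c_J\sum_{i\in J}\mu_i$. Thus $\Psi_z(f)=c_J(1,\mu)$, as claimed.

Let $\mathcal F$ consist of all nonzero multiples of the maps $\Psi_z$, and of the same maps with the two coordinates exchanged. Then
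$$|\mathcal F|\le2q\prod_i(|A_i|+1)\le2q^2(1+1/r)^r\le6q^2.$$
By the claim, for $f\neq0$ the values $\Phi(f)$, $\Phi\in\mathcal F$, include all nonzero vectors of $\mathbb F_q^2$. Put
$$X=\mathcal F\times\mathbb F_q^2,\qquad S(i,f)=\{(\Phi,\Phi(f)+i):\Phi\in\mathcal F\}.$$
Then $|X|\le6q^4\le96b^2$. For $i\neq j$, the sets $S(i,f)$ and $S(j,f')$ meet if and only if $\Phi(f-f')=j-i$ for some $\Phi$, that is, if and only if $f\ne f'$. The remaining statements are immediate. □

Now let $Q_1,\dots,Q_K$ be sets of Boolean variables, and let $G=([K],L)$ be a loopless multigraph. We speak of its *nodes* and *links*. For a link $g$ with ends $i,j$ let $Q_g=Q_i\cup Q_j$.

**Lemma 5.** *Fix $C\geq1$ and let $b$ be sufficiently large. Suppose that $G$ has maximum degree at most $b$ and that $|Q_i|\le(\log b)^C$ for all $i$. Let $p$ be the number of pairs $i\le j$ with $Q_i\cap Q_j\neq\emptyset$. Then there are distinct hyperedges $e(g,a)$, for $g\in L$ and $a\in\{0,1\}^{Q_g}$, on at most $|L|+384pb^2$ vertices, such that $e(g,a)$ and $e(g',a')$ are disjoint if and only if $g\ne g'$ and $a,a'$ agree on $Q_g\cap Q_{g'}$.*

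*Proof.* For each of the $p$ pairs $(i,j)$ take a separate copy of the system from Lemma 4, with $2b$ in place of $b$. Its indices stand for the links at $i$ or $j$, and its labels are the assignments to $Q_i\cap Q_j$. The hyperedge $e(g,a)$ consists of a vertex reserved for $g$ and of the sets $S(g,a|_{Q_i\cap Q_j})$ from all copies in which $g$ is an index.

Hyperedges of the same link share the reserved vertex, and the copies $(i,i)$ distinguish them. Let $g\ne g'$. If $a,a'$ agree, the hyperedges are disjoint in every copy. Otherwise $a,a'$ differ on $Q_i\cap Q_j$ for an end $i$ of $g$ and an end $j$ of $g'$, and the hyperedges meet in that copy. □

If $G$ is $b$-regular, then $|L|=Kb/2$ and we use $O(|L|^2)$ vertices. The number of variables shared by two sets does not enter this bound. This is the reason for attaching hyperedges to links instead of nodes.

We also need two standard random structures.

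**Lemma 6.**

*(a) Let $a$ divide $s$ and let $\kappa=2^{-14}a^{-2}$. There are eight partitions of $[s]$ into classes of size $a$ such that every $X\subseteq[s]$ with $|X|\le\kappa s$ meets at least $6|X|$ of the $8s/a$ classes. If such an $X$ is nonempty, some class meets it in exactly one element.*

*(b) Let $b\ge128$ and $t\ge1$. There is a union of $b$ perfect matchings between two sets of $tb^2$ nodes in which any $x$ nodes, $1\le x\le t$, span fewer than $3x$ links.*

*Proof.* (a) Choose the partitions independently at random, and reveal the classes of the $x$ elements of $X$ one by one. Each of the $8x$ steps repeats a class with conditional probability at most $2ax/s$. Failure needs more than $2x$ repetitions. So the failure probability is at most
$$\sum_{1\le x\le\kappa s}(\mathrm es/x)^x\,2^{8x}(2ax/s)^{2x}\le\sum_{x\geq1}(\mathrm e/16)^x<1.$$
If no class met $X$ exactly once, $X$ would meet at most $4x$ classes.

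(b) Choose the matchings independently at random, and reveal the partners of those of the $x$ nodes that lie on the first side. Each of the at most $bx$ steps hits the set with conditional probability at most $2x/(tb^2)$. So the failure probability is at most
$$\sum_{1\le x\le t}\Big(\frac{2\mathrm etb^2}x\Big)^x\binom{bx}{3x}\Big(\frac{2x}{tb^2}\Big)^{3x}\le\sum_{x\ge1}(16\mathrm e/b)^x<1.\qquad\square$$

## 5 Polyhedral Investigations

Lower bounds for general semidefinite formulations go back to Lee, Raghavendra, and Steurer [18]. Pelleriti and Pokutta [21] recently proved exponential bounds for approximating stable set polytopes within any constant factor. We use their rank theorem, and their idea of letting the weights range over a coset of a linear code.

The *psd rank* of a matrix $B$ is the least order of positive semidefinite matrices $U_x,V_y$ with $B_{xy}=\mathrm{tr}(U_xV_y)$. The *degree* of a real function on $\mathbb F_2^s$ is that of its multilinear polynomial. A random vector is *$h$-wise uniform* if any $h$ of its coordinates are independent and uniform. For $0<\eta<1/2$, let $\xi_\eta\in\mathbb F_2^s$ have independent entries that equal one with probability $\eta$.

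**Theorem 7** ([21, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $x,y$ be uniform in finite sets, and let $\phi(x),\psi(y)\in\mathbb F_2^s$ both be $2h$-wise uniform, $h\ge1$. Let $B_{xy}=F_y(\phi(x))\in[0,1]$, where every $F_y$ has degree at most $h$. If $\mathbb E\,F_y(\psi(y)+\xi_\eta)\le-\beta<0$, then*
$$\beta\exp(c_1h\eta^{3/2})\le c_2\,\mathrm{rank}_{\mathrm{psd}}(B)^2.$$

In the notation of [21], the noise parameter is $\sqrt{1-2\eta}\le1-\eta$.

**Lemma 8.** *Let $A:Y\to\mathbb F_2^s$ be an $\mathbb F_2$-linear map such that $Ay$ is $2h$-wise uniform, and let $u\in\mathbb F_2^s$. Let $\Pi$ have degree at most $h$ and satisfy $\mathbb E\,\Pi(\xi_\eta)\ge9/10$. Suppose that $H$ has matchings $M_y$ and weights $w^x\ge0$ with*
$$w^x(M_y)=\Pi(u+Ax+Ay)\qquad(x,y\in Y),$$
*and that every matching has $w^x$-weight at most $\theta\le1/2$. Then every formulation with gap at most $1/(2\theta)$ has size at least $c_0\exp(c_0h\eta^{3/2})-1$, where $c_0>0$ is absolute.*

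*Proof.* On such a formulation every objective $w^x$ is at most $1/2$. If its size is $R$, the slack matrix $B_{xy}=\frac12-w^x(M_y)$ has psd rank at most $R+1$ by the factorization theorem ([2, 8], see [21, Theorem 2.4]). Apply Theorem 7 with $\phi(x)=u+Ax$, $\psi(y)=Ay$, $F_y(z)=\frac12-\Pi(z+Ay)$, and $\beta=2/5$. □

Now we can show that Theorem 3 is best possible at every level.

**Theorem 9.** *There is an absolute constant $c>0$ such that for all $1\le\ell\le n/2$ there is a hypergraph with $n$ vertices and $m\ge n$ hyperedges for which every formulation of size at most $\binom m{\le\ell}$ has integrality gap at least $c\,\rho(n,\ell)$.*

*Proof.* Let $b$ be a large power of two and $t$ a large multiple of $8$. Both are fixed in the last step. Set
$$N=t\log b,\qquad s=125N,\qquad D=50\log b,\qquad K=2tb^2.$$

*1. The code.* Apply Lemma 6(a) with $a=1000$, and let $A\in\mathbb F_2^{s\times N}$ be the incidence matrix of elements and classes. Any at most $\kappa s$ rows are linearly independent. So $Ay$ is $2h$-wise uniform for $h=\lfloor\kappa s/2\rfloor$.

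For a random $u$ and fixed $y$, the vector $u+Ay$ has more than $0.6s$ zeros with probability at most $\mathrm e^{-0.02s}<2^{-N}$, by Hoeffding's inequality. We fix $u$ such that this happens for no $y$.

*2. The tests.* Choose $K$ independent *tests*, each a uniformly random sequence of $D$ rows. A vector $z\in\mathbb F_2^s$ *passes* a test if it vanishes in at least $0.8D$ of these positions. A fixed $u+Ay$ passes with probability at most $\mathrm e^{-0.08D}\le b^{-4}$. So the probability that some $u+Ay$ passes $t$ tests is at most
$$2^N\binom Kt b^{-4t}\le(2\mathrm e/b)^t<1/2.$$

Let $Q_i$ be the set of the at most $8D$ variables occurring in the rows of test $i$. Two random rows share a variable with probability at most $8000/s=64/N$. For $i\ne j$, the sets $Q_i,Q_j$ therefore meet with probability at most $64D^2/N=O((\log b)/t)$. By Markov's inequality and $K\ge t$, we can fix the tests so that every $u+Ay$ passes fewer than $t$ of them and
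$$p=O\big(K^2\min\{1,(\log b)/t\}\big).$$

*3. The hypergraph.* Apply Lemma 5 to these sets and the multigraph from Lemma 6(b), which has $|L|=tb^3$ links. The number of vertices is at most
$$C_1\,tb^6\min\{t,\log b\}\tag{2}$$
for an absolute constant $C_1\ge 1$. The number of hyperedges is at most $|L|2^{16D}=tb^{803}$. The sets $M_y=\{e(g,y|_{Q_g}):g\in L\}$ are matchings, and every matching is contained in one of them.

*4. The size bound.* Let $\Pi(z)$ be the fraction of links both of whose tests are passed by $z$. It has degree at most $2D$, and $2D\le h$ for large $t$. By Markov's inequality, $\xi_{1/100}$ fails a given test with probability at most $1/20$. So $\mathbb E\,\Pi(\xi_{1/100})\ge9/10$.

Whether $u+Ax+Ay$ passes both tests of $g$ depends on $y$ only through $y|_{Q_g}$. Give $e(g,y|_{Q_g})$ the $w^x$-weight $1/|L|$ if it does, and $0$ otherwise. Then $w^x(M_y)=\Pi(u+A(x+y))$. Fewer than $t$ tests are passed, and they span fewer than $3t$ links. So all matchings have weight at most $\theta=3/b^3$.

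By Lemma 8, every formulation with gap at most $b^3/6$ has size at least $b^{c_3t}$, for an absolute constant $c_3>0$.

*5. The parameters.* Let $t=C_2\ell$, where the constant $C_2>804/c_3$ is a sufficiently large multiple of $8$. If $\rho=\rho(n,\ell)$ is bounded by a constant, the theorem holds for $n$ singleton hyperedges, as every gap is at least one. So let $\rho$ be large, and let $b$ be the largest power of two with
$$C_1tb^6\min\{t,\log(n/\ell)\}\le n.$$
Then $(2b)^6\ge\rho^2/(C_1C_2^2)$, so $b$ is large and $b^3=\Omega(\rho)$. Also $b\le n/\ell$, so (2) is at most $n$.

Add isolated vertices until there are $n$, and add all singletons as hyperedges of weight zero. Now $n\le m\le tb^{803}+n$, and $n/\ell=O(b^{12})$ by (1). Hence
$$\binom m{\le\ell}\le(\mathrm em/\ell)^\ell\le b^{804\ell}<b^{c_3t}.$$
So every formulation of this size has gap greater than $b^3/6=\Omega(\rho)$. □

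For a fixed integer $k$ and large $n$, the choice $\ell=2k$ shows that formulations of size $m^k$ have worst-case gap $\Omega(\sqrt n/k)$. By Theorem 3 this is attained.

Thus, for general hypergraphs, a larger polynomial buys a smaller constant in front of $\sqrt n$. For partitioned hypergraphs with fixed part size, the constant in front of $\sqrt d$ stays bounded away from zero even at subexponential size.

**Theorem 10.** *For every sufficiently large $d$ there are $\gamma>0$ and partitioned hypergraphs with part size at most $d$ and arbitrarily many vertices $n$, for which every formulation with integrality gap at most $\sqrt d/1000$ has size at least $2^{\gamma n}$.*

*Proof.* Let $b$ be the largest power of two with $97b^2\le d$, so that $b\ge\sqrt d/20$. Take $G$ from Lemma 6(b) with $t$ large. It has $K=2tb^2$ nodes and $|L|=Kb/2$ links. Give its $b$ perfect matchings distinct elements of $\mathbb F=\mathbb F_{b^2}$, and let $\zeta_g$ be the element of the link $g$. Let $\Sigma$ be the space of the $b^{10}$ polynomials over $\mathbb F$ of degree at most four.

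For each node we form a part. It consists of a copy of the system from Lemma 4, indexed by the $b$ links at the node and labelled by $\Sigma$, and of one reserved vertex for each of these links. For a link $g=ij$ and $f,f'\in\Sigma$, the hyperedge $e(g,f,f')$ consists of $S(g,f)$ in part $i$, of $S(g,f')$ in part $j$, and of the two vertices reserved for $g$. This hypergraph is partitioned with part size at most $d$. Its matchings are the subsets of the sets $M_y=\{e(g,y_i,y_j):g=ij\in L\}$, for $y\in\Sigma^K$.

Define $A:\Sigma^K\to\mathbb F^L$ by $(Ay)_g=y_i(\zeta_g)+y_j(\zeta_g)$. Evaluations at five distinct points are linearly independent on $\Sigma$. So the support of a linear dependence among the coordinates of $A$ has degree at least six at every node that it covers. By Lemma 6(b), it covers more than $t$ nodes and has more than $3t$ links. Writing $\mathbb F$ as $\mathbb F_2^{2\log b}$, we conclude that $Ay$ is $2t$-wise uniform.

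For a random $u\in\mathbb F^L$, the probability that some $u+Ay$ vanishes on $11K$ links is at most
$$b^{10K}\binom{|L|}{11K}b^{-22K}\le b^{-K}.$$
Fix a $u$ for which this does not happen. Let $\Pi(z)$ be the fraction of links with $z_g=0$. It has degree at most $2\log b\le t$, and $\mathbb E\,\Pi(\xi_\eta)\ge9/10$ for $\eta=1/(20\log b)$.

Give $e(g,f,f')$ the $w^x$-weight $1/|L|$ if $(u+Ax)_g+f(\zeta_g)+f'(\zeta_g)=0$, and $0$ otherwise. Lemma 8 applies with $h=t$ and $\theta=11K/|L|=22/b$. So a gap of at most $b/44$ requires size exponential in $t$. The claim follows from $b/44\ge\sqrt d/1000$ and $n\le 2tb^2d$. □

## 6 Hardness of Approximation

The reduction from the stable set problem in [11], combined with [14], excludes the ratio $\sqrt n/2^{(\log n)^{3/4+\varepsilon}}$ unless NP has randomized quasi-polynomial algorithms. We cannot expect the ratio $o(\sqrt n)$ to be NP-hard, because Theorem 3 reaches it in quasi-polynomial time.

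Sharp bounds for the clique problem were derived from the gap version of the Exponential Time Hypothesis [3], whose sampling of constraints we reuse. That hypothesis was refuted in the recent preprints [5, 20]. The replacement in [15] treats cliques of constant size, whereas we need matchings of size $\Omega(\sqrt n)$.

In this section approximation algorithms may be randomized, and all weights are one. Suppose that for each of the sets $Q_1,\dots,Q_K$ some assignments are declared *admissible*.

**Lemma 11.** *Fix $C\geq1$, let $K$ be sufficiently large, and let $|Q_i|\le q\le(\log K)^C$ for all $i$. From the lists of admissible assignments one can construct in time $(K2^q)^{O(1)}$ a hypergraph with $n=400K^4$ vertices such that:*

1. *If some assignment is admissible on all $Q_i$, there is a matching of size at least $\sqrt n/50$.*
2. *If there is a matching of size $t^2$, some assignment is admissible on $t$ of the $Q_i$.*

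*Proof.* Apply Lemma 5 to the complete graph with $b=K$, and add isolated vertices. Keep only the hyperedges whose assignment is admissible at both ends of the link. In the first case we get $\binom K2\geq\sqrt n/50$ disjoint hyperedges. In the second case the assignments of the matching agree, and its $t^2$ links cover at least $t$ nodes. □

Max-$k$-SAT asks for the maximum number of simultaneously satisfiable clauses in a set of clauses of length at most $k$. An instance with $N$ variables can have $\Theta(N^k)$ clauses, and we know of no subexponential algorithm for it. The following reduction guesses partial values of the objective, as in Williams' algorithm [24], and protects them by an expander code [22].

**Theorem 12.** *Suppose that maximum matching in hypergraphs has a polynomial time $o(\sqrt n)$-approximation algorithm. Then, for all fixed $k$ and $\varepsilon>0$, Max-$k$-SAT with $N$ variables can be solved exactly in randomized time $O(2^{\varepsilon N})$.*

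*Proof.* Let $k\ge2$ and $\varepsilon<1/2$. It suffices to reach time $2^{O(\varepsilon N)}$, with a constant that depends only on the approximation algorithm.

The number of satisfied clauses is a polynomial $P(x)$ of degree at most $k$ with integer coefficients of absolute value $N^{O(1)}$. An integer vector is a $0,1$ vector if and only if $P_0(x):=\sum_j(x_j^2-x_j)$ vanishes. So it suffices to decide, for each possible value $\tau$, whether
$$P(x)=\tau,\qquad P_0(x)=0\tag{3}$$
has a solution in $\mathbb Z^N$.

*1. Guessing.* Choose a constant $a$ with $8\log(a+1)\le\varepsilon a$, and a multiple $s=\Theta(N^{1/(2k+1)})$ of $a$. After adding dummy variables, split $x$ into blocks $x_1,\dots,x_s\in\mathbb Z^{N/s}$. Group the monomials by blocks. Then $P$ and $P_0$ are each a constant plus a sum of terms $T(x_{i_1},\dots,x_{i_j})$, where $j\le k$ and $T$ comes from a list of $O(s^k)$ integer multilinear forms.

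Find the classes from Lemma 6(a) by exhaustive search, and let $\mathcal R$ be their family. For $\omega\in[s]\cup\mathcal R$, let $\chi_\omega\in\mathbb Z^s$ be its incidence vector. We enumerate all choices of

- vectors $z_R\in\{0,\dots,a\}^{N/s}$ for $R\in\mathcal R$, intended to be $\sum_{i\in R}x_i$;
- for each $T$, a multilinear form $\Theta_T$ on $\mathbb Z^s$ with integer coefficients of absolute value $N^{O(1)}$, intended to satisfy
$$\Theta_T(\chi_{i_1},\dots,\chi_{i_j})=T(x_{i_1},\dots,x_{i_j})\qquad\text{for all }i_1,\dots,i_j\in[s].\tag{4}$$

There are at most $2^{\varepsilon N+O(s^{2k}\log N)}=2^{\varepsilon N+o(N)}$ guesses. We keep those for which substituting the left-hand sides of (4) into $P$ and $P_0$ gives $\tau$ and $0$.

*2. Sampling.* Choose sets $I_1,\dots,I_K\subseteq[s]$, including each element independently with probability $\varepsilon$. We require that all $|I_\alpha|\le2\varepsilon s$, and that for any $t$ of the sets

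- (A) at most $\kappa s$ classes are contained in none of them;
- (B) fewer than $(\kappa s/2)^k$ tuples of $[s]^k$ are contained in none of them.

For a large enough constant $t$, both expected numbers are at most half of these bounds. Changing the memberships of one element changes the numbers by at most $8$ and $ks^{k-1}$, respectively. By the bounded differences inequality, each single requirement fails with probability $\mathrm e^{-\Omega(s)}$. So all hold with probability $1-o(1)$ for $K=\lfloor2^{\gamma s}\rfloor$ and a small constant $\gamma>0$. Note that (B) implies the same statement with any $j\le k$ in place of $k$.

Let $Q_\alpha$ consist of the variables in the blocks of $I_\alpha$. A $0,1$ assignment $(z_i)_{i\in I_\alpha}$ is admissible if
$$z_R=\sum_{i\in R}z_i\qquad\text{for all classes }R\subseteq I_\alpha,\tag{5}$$
$$T(z_{\omega_1},\dots,z_{\omega_j})=\Theta_T(\chi_{\omega_1},\dots,\chi_{\omega_j})\qquad\text{for all }T\text{ and }\omega_1,\dots,\omega_j\in I_\alpha\cup\mathcal R.\tag{6}$$

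As $|Q_\alpha|\le2\varepsilon N\le(\log K)^{2k+2}$, Lemma 11 applies. For each guess we run the approximation algorithm, and we accept $\tau$ if it finds $t^2$ disjoint hyperedges. The total time is $2^{O(\varepsilon N)}$. If (3) is solvable, the intended guess gives a matching of size $\sqrt n/50$. The algorithm then finds a matching whose size tends to infinity with $N$, so we accept.

It remains to solve (3), given an assignment $(z_i)$ that is admissible on $t$ of the sets.

*3. Removing a few blocks.* Let $\mathcal B$ be the set of classes counted in (A), and let $\Gamma(X)$ be the set of classes meeting $X$. Take a largest $U\subseteq[s]$ with $|U|\le\kappa s$ and $|\Gamma(U)\setminus\mathcal B|\le4|U|$. Then $6|U|\le|\mathcal B|+4|U|$, so $|U|\le\kappa s/2$.

Put $S=[s]\setminus U$, and call the classes outside $\mathcal B\cup\Gamma(U)$ *good*. Good classes lie in $S$ and satisfy the equation in (5). Let $X\subseteq S$ be nonempty with $|X|\le\kappa s/2$. By the maximality of $U$, more than $4|X|$ good classes meet $X$. Hence
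$$\text{some good class meets }X\text{ in exactly one element.}\tag{7}$$

*4. Extending (6).* We claim that the equation in (6) holds for all arguments in $S\cup\mathcal R$. Fix $T$, and let $\Delta$ be the difference of the two sides. In each argument, the value of $\Delta$ at a good class $R$ is the sum of its values at the elements of $R$.

Suppose that $\Delta\ne0$. Take a nonzero entry with as many arguments in $\mathcal R$ as possible, and fix these arguments. This leaves a nonzero function $\Delta'$ on $S^{j'}$ for some $0\le j'\le k$. By maximality, on every axis-parallel line $\Delta'$ sums to zero over each good class. By (7), each line that is not identically zero has more than $\kappa s/2$ nonzero entries. Induction on $j'$ shows that $\Delta'$ has at least $(\kappa s/2)^{j'}$ nonzero entries. By (B), one of these tuples lies in one of the $t$ sets. This contradicts (6).

*5. Decoding.* Let $X\subseteq U$ be the set of those $i$ for which $\chi_i$ is not an integer combination of the vectors $\chi_\omega$, $\omega\in S\cup\mathcal R$. No class can meet $X$ in exactly one element, so $X$ is empty by Lemma 6(a).

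For each $i\in[s]$ write $\chi_i=\sum_\omega\lambda_{i\omega}\chi_\omega$ with integers $\lambda_{i\omega}$, and set $x_i=\sum_\omega\lambda_{i\omega}z_\omega$. By Step 4 and multilinearity, these integer vectors satisfy (4). Therefore they solve (3). □

The last theorem gives a slightly weaker ratio under a different assumption. Its conclusion contradicts the randomized form of the hypothesis of Stearns and Hunt [23] that satisfiability has power index one.

**Theorem 13.** *Suppose that maximum matching in hypergraphs can be approximated in polynomial time within $\sqrt n/(\log n)^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then 3-SAT with $N_0$ clauses can be solved in randomized time $2^{O(N_0^{1-\gamma})}$ for some $\gamma>0$.*

*Proof.* By Dinur's theorem [6], we can pass in polynomial time to a 3-CNF formula with $N=N_0(\log N_0)^{O(1)}$ clauses. It is satisfiable if the input is. Otherwise every assignment satisfies at most a fraction $\theta$ of its clauses, for a constant $\theta<1$.

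Choose $\beta>0$ with $2\beta<\varepsilon(1-\beta)$. Let $D=\lceil N^{1-\beta}\rceil$ and $K=\lfloor\theta^{-D/2}\rfloor$. Sample $K$ sequences of $D$ random clauses. Let $Q_i$ consist of the variables of sequence $i$, and call an assignment admissible if it satisfies that sequence. We apply Lemma 11 and run the algorithm, which takes time $2^{O(D)}$.

In the unsatisfiable case, some assignment is admissible on $t$ sets with probability at most $2^{3N}K^t\theta^{Dt}$. This is $o(1)$ for a suitable $t=O(N^\beta)$, and then all matchings have size less than $t^2$. In the satisfiable case the algorithm finds a matching of size at least $(\log n)^\varepsilon/50=\Omega(N^{\varepsilon(1-\beta)})$, which exceeds $t^2$ for large $N$. The claim follows with $\gamma=\beta/2$. □

Doubling every vertex as in [1] turns a hypergraph into a partitioned one with part size at most $n$. So Theorems 12 and 13 also hold for partitioned hypergraphs, with the bound $d$ on the part size in place of $n$, if $d$ is part of the input. Whether the exact trade-off $\rho(n,\ell)$ holds for all algorithms, as it does for all formulations, remains open.
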